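# Chaotic deep-layered machines obey a polynomial coding theorem for circuit complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random networks are thought to generate a function with a probability that falls exponentially with its complexity. We prove a two-sided, polynomial version of this law for two chaotic machines: layered networks of random logic gates with bounded fan-in, and Gaussian neural networks with sign activation and equal weight and bias variances. Let the width be at least a constant multiple of the number of arguments, and condition on a nonconstant output. Then, for every nonconstant function $F$ and at every depth that can compute it, $-\log\Pr(F)$ is polynomially equivalent to the least such depth, up to polynomial factors in the width. For neural networks the gap is at most quadratic. The proof shows that a random machine supplies its own noise, which stops it from carrying out a long computation cheaply.

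---

The coding theorem of algorithmic information theory says that a universal computer running a random program outputs $F$ with probability of order $2^{-K(F)}$, where $K$ is the Kolmogorov complexity [1]. It has two halves: simple outputs are likely, and likely outputs are simple. Experiments suggest that many input-output maps behave similarly [2], and this has been proposed as the reason deep neural networks generalize [3, 4].

Fink recently derived such a law for a deep-layered machine in which each node is a random function of the entire layer below [5]. There, the probability of a function depends only on the number of ones in its truth table. The law holds for almost all functions of each weight, but it misses the functions with structure. Parity is no more likely than a random balanced table.

Does composing small random rules favor functions that are easy to *compute*? For chaotic networks the evidence is discouraging. Simplicity bias weakens in the chaotic regime [4], and at infinite width the output of a deep sign network can become uniformly random [6]. Rigorous results cover sensitivity [7], networks of depth two [8] and random formulas [9]. Buzaglo et al. bound the probability of a narrow teacher network from below, with a bound that weakens as depth grows [10].

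Here we prove both halves of a coding theorem, with bounds that do not involve the depth. We treat chaotic networks of random logic gates and Gaussian sign networks, with width $k$ at least a constant multiple of the number of arguments. Let $D(F)$ be the least depth that computes $F$. At every depth $n\ge D(F)$,

$$
2^{-k^{C}D(F)}\;\le\;\Pr(F\mid\text{nonconstant output})\;\le\;2^{\,1-k^{-C}D(F)^{1/\gamma}},
$$

where $C$ and $\gamma$ are constants, and $\gamma=2$ for sign networks.

The right-hand inequality is the main result. It cannot come from counting parameters, since a deep enough machine represents every function. It says that no amount of depth makes a hard function likely.

## Input-output map

A layer is a random map from $V=\{0,1\}^k$ to itself, made of $k$ independent nodes. Layers are independent, and $\Phi_j$ is the composition of the first $j$. We consider two kinds of node.

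In the *logic machine*, a node has $r$ wires, each attached independently and uniformly to a node below. Its truth table has $2^r$ independent entries, each equal to 1 with probability $p$. We fix $r$ and $p$ in the chaotic phase of the Kauffman model [11],

$$2p(1-p)\,r>1 .$$

For unbiased gates this means $r\ge3$.

In the *neural machine*, a node outputs 1 when a standard Gaussian vector in $\mathbb R^{k+1}$ has positive inner product with the unit vector

$$\hat x=\Big(\tfrac{2x_1-1}{\sqrt{2k}},\dots,\tfrac{2x_k-1}{\sqrt{2k}},\tfrac1{\sqrt2}\Big).$$

This is a sign neuron whose weights and bias contribute equal variance.

The machine takes $d\le k$ arguments, padded with zeros. Its output is the first node of layer $n$. Let $F$ be a nonconstant Boolean function on any set $X\subseteq\{0,1\}^d$, so that $F$ can be a full truth table or a training set. Write $P_n(F)$ for the probability that the output agrees with $F$ on $X$, and $Z_n$ for the probability that the output is nonconstant on $\{0,1\}^d$. As in [5], the output eventually becomes constant, so we study the *cost*

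$$I_n(F)=\log_2\big(Z_n/P_n(F)\big).$$

Throughout, $c$ and $C$ are positive constants that depend at most on $r$ and $p$ and may change from line to line.

Let $D(F)$ be the least $n\ge1$ with $P_n(F)>0$. This is circuit complexity at width $k$. If $S(F)$ is the size of the smallest AND/OR/NOT circuit for $F$, then $D(F)\le S(F)+1$ whenever $k\ge d+S(F)$, by computing one gate per layer. Conversely, $S(F)\le Ck^CD(F)$. For neurons this uses the fact that every threshold function of $k$ bits has integer weights and threshold of size $2^{O(k\log k)}$ [12].

Pairs of states are easy to follow. If two states differ in a fraction $u$ of their coordinates, each node separates them with probability

$$
g(u)=2p(1-p)\big(1-(1-u)^r\big)\quad\text{or}\quad g(u)=\tfrac1\pi\arccos(1-u),
$$

in the logic and neural machines respectively. The outcomes $(0,1)$ and $(1,0)$ are equally likely, and the law of the new pair depends only on $u$.

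Both functions $g$ are increasing and strictly concave, with $g(0)=0$, $g'(0)>1$ and $g(1)\le1/2$. We can therefore fix $u_0<1/2$, just below the positive fixed point, with $g(u_0)>u_0$ and $g'(u_0)<1$. Call a pair *far* if $u\ge u_0$, and a tuple far if all its pairs are far. For large $k$ there is an integer $b\le Ck$ with the following properties, which we verify in the *Proof* section.

- **(P1)** A far pair stays far through one layer, except with probability $e^{-ck}$.
- **(P2)** After $b$ layers, any pair is equal or far, except with probability $e^{-ck}$. An unequal pair ends far with probability at least $c$.
- **(P3)** After $b$ layers, the laws started from any two far pairs are within $e^{-ck}$ in total variation.

Let $\sigma_j$ be the probability that the first node of layer $j$ separates the all-zeros state from the all-ones state, with $\sigma_0=1$. Since $g$ is increasing, no pair is separated with greater probability. Hence $\sigma_j$ is nonincreasing. Comparing every input with a fixed one gives

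$$Z_n\le 2^d\sigma_n. \tag{1}$$

## Simplicity bias

**Theorem 1 (coding theorem).** *For either machine there are constants $A$, $C$ and $\gamma$, with $\gamma=2$ for the neural machine, such that the following holds. If $k\ge Ad$, then for every nonconstant $F$ and every $n\ge D(F)$,*

$$I_n(F)\le k^C D(F), \tag{2}$$

$$D(F)\le k^C\big(1+I_n(F)\big)^{\gamma}. \tag{3}$$

*For all $d\le k$, and every $n$ with $P_n(F)>0$,*

$$S(F)\le C\big(k+I_n(F)\big)^C. \tag{4}$$

The bounds (3) and (4) rest on one inequality. It says that a machine forgets which state is which, even when it keeps the states distinct. We apply $\Phi_j$ to a tuple entry by entry.

**Theorem 2 (exchange inequality).** *For either machine there are constants $A_0$, $C$ and $\gamma\ge2$, with $\gamma=2$ for the neural machine, such that the following holds. For $2\le N\le2^{k/A_0}$ there is an integer $w\le k^CN^{\gamma-1}$ for which*

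$$\big|\Pr(\Phi_jz\in E)-\Pr(\Phi_jz'\in E)\big|\le2^{-\lfloor j/w\rfloor} \tag{5}$$

*for all $j$. Here $z\in V^N$ is arbitrary, $z'$ is $z$ with two entries exchanged, and $E$ is any set of tuples with distinct entries.*

We prove this in the *Proof* section. It matters that the error in (5) tends to zero with depth, because $P_n(F)$ can be far smaller than the chance that a whole layer misbehaves.

The condition on $N$ forces $k\ge A_0$. We take $A_0$ so large that each fixed power of $kN$ arising below is at most $e^{ck/2}$, where $c$ is the constant in (P1)–(P3). We then set $A=2A_0$.

*Simple functions are likely.* The idea, as in [10], is to pay for one implementation of $F$.

Any map that a layer can compute has probability at least $2^{-k^C}$. For logic nodes this is immediate. For a neuron, the integer weights of [12] show that the vectors realizing a given threshold function contain a ball of radius $2^{-O(k\log k)}$ about a unit vector. This ball has Gaussian measure $2^{-O(k^2\log k)}$.

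Take $D=D(F)$ layers that compute $F$, and make every node of the last layer identical to the first node. These layers send each input in $X$ to the all-zeros or all-ones state, according to its label. The remaining layers read the label correctly with probability at least $\sigma_{n-D}/2$. By eq. (1),

$$P_n(F)\ge2^{-k^CD}\sigma_{n-D}/2\ge2^{-k^CD-d-1}Z_n,$$

which gives (2).

*Likely functions are simple.* Let $s=I_n(F)$ and $t=\lceil C_1(s+k)\rceil$, where $C_1$ is a large constant. Call the images of $F^{-1}(0)$ and $F^{-1}(1)$ in a given layer the two *classes*. Their sizes never increase, and they stay disjoint if the output agrees with $F$. We will show that, in some machine computing $F$, one class quickly shrinks to fewer than $2t$ states.

Suppose for now that $N=2t\le2^{k/A_0}$. Take $w$ from Theorem 2, and set

$$W=2tw,\qquad J=14k,\qquad m=JW+tb\le k^Ct^\gamma .$$

If $n\le m$, then $D(F)\le m$, which gives both (3) and (4). So assume $n>m$.

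Call the function $V\to\{0,1\}$ computed by the last $n-m$ layers the *tail*. As in eq. (1), it is nonconstant with probability at most $2^k\sigma_{n-m}$. On the other hand, by (P1) and (P2), two fixed inputs are far at layer $m-1$ with probability at least $c/2$. Layer $m$ then makes them differ in every coordinate with probability at least $u_0^k$. Thus $Z_n\ge(c/2)u_0^k\sigma_{n-m}$, and

$$\Pr(\text{tail is nonconstant})\le2^{Ck}Z_n. \tag{6}$$

This is the step that removes the dependence on $n$.

Let $\mathcal E_1$ be the event that the output agrees with $F$ and both classes have at least $2t$ states at layer $JW$. We claim that, for every tail,

$$\Pr(\mathcal E_1\mid\text{tail})\le2J\,(0.79)^t. \tag{7}$$

Split the first $JW$ layers into $J$ windows of length $W$. Call a window *quiet* if each class keeps at least $9/10$ of its size. The product of the class sizes lies between 1 and $4^k$, and $4^k(0.9)^{14k}<1$. So some window is quiet.

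Fix a window and condition on all layers outside it. The later layers compute a fixed function $G:V\to\{0,1\}$. We may assume that the classes entering the window are disjoint and have at least $2t$ states each, since otherwise $\mathcal E_1$ fails.

Let $E$ be the set of $2t$-tuples with distinct entries on which $G$ takes the value 1 in the first $t$ places and 0 in the last $t$. Let $\rho(z)$ be the probability that the window maps $z$ into $E$. Exchanging places $i$ and $t+i$, for any subset of the $i\le t$, produces $2^t$ rearrangements of $z$. At most one of them can be mapped into $E$. By (5), each exchange alters $\rho$ by at most $4^{-t}$. Therefore, for every $z$,

$$\rho(z)\le2^{-t}+t\,4^{-t}\le2^{1-t}.$$

Now form $z$ by drawing $t$ states without replacement from class 1 and then $t$ from class 0, independently of the window. Suppose $\mathcal E_1$ occurs and the window is quiet. Choose one incoming representative for each outgoing state. The representatives make up at least $9/10$ of each class. Since we draw at most half of a class, each draw is a representative with conditional probability at least $0.8$. If all $2t$ draws are representatives, then $z$ is mapped into $E$.

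The probability that $\mathcal E_1$ occurs with this window quiet is thus at most $2^{1-t}/0.64^t\le2(0.79)^t$. Summing over windows proves (7).

Next suppose $k\ge Ad$. Let $\mathcal E_2$ be the event that the output agrees with $F$ but, at each of the layers $JW+b,\dots,JW+tb$, the image of $X$ contains two distinct states that are not far. By (P2),

$$\Pr(\mathcal E_2\mid\text{tail})\le(4^de^{-ck})^t\le2^{-t}.$$

Neither event can occur if the tail is constant. So, by (6) and (7), for large enough $C_1$,

$$\Pr(\mathcal E_1\cup\mathcal E_2)\le2^{Ck}(0.79)^tZ_n\le2^{-s-1}Z_n=\tfrac12P_n(F). \tag{8}$$

Some machine therefore computes $F$ while avoiding both events. At some layer $j\le m$, one of its classes has fewer than $2t$ states, and all distinct states in the image of $X$ are far apart. These states remain distinct if we overwrite two coordinates.

Keep the first $j$ layers, and replace the rest by a lookup table for the small class. The other $k-2$ coordinates are copied forward. One spare node accumulates the AND of literals that tests for a listed state, and the other accumulates the OR of these tests. Both machines have the necessary gates, and the table takes $Ckt$ layers. Thus

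$$D(F)\le m+Ckt\le k^Ct^\gamma,$$

which is (3).

It remains to treat $2t>2^{k/A_0}$. Since $k\ge2A_0d$, this gives $t>2^d$. The lookup table can then be applied directly to the inputs, and $D(F)\le Ckt$.

For (4) we need no spare nodes, so we drop $\mathcal E_2$ and the assumption $k\ge Ad$. If $2t\le2^{k/A_0}$, the first $JW$ layers and the table form a circuit of size at most $k^Ct^\gamma$. Otherwise $2^k<(2t)^{A_0}$, and the truth table of $F$ already gives a circuit of size polynomial in $t$. This completes the derivation of Theorem 1.

## Learning and circuit size

Theorem 1 identifies the functions that these machines favor. A family of nonconstant functions $F_d$ has circuits of polynomial size if and only if $I_n(F_d)$ is polynomial in $d$ for some polynomial width and some sequence of depths, however large. In that case there is a polynomial width for which the cost is polynomial at *every* depth beyond a polynomial threshold.

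For example, at width proportional to $d$, parity has polynomial cost at all such depths. By contrast, almost all functions cost about $2^d$ bits or more, because probabilities sum to one.

Now draw $M$ independent examples from any distribution, label them by a nonconstant $F$ on $\{0,1\}^d$, and sample a machine conditioned to fit them. The usual Occam argument [10, 13] gives

$$\Pr(\text{error}>\epsilon)\le\big(2^{I_n(F)}+2\big)e^{-\epsilon M}.$$

Indeed, the nonconstant outputs with error above $\epsilon$ that fit the data have expected mass at most $Z_ne^{-\epsilon M}$. The total mass that fits is at least $P_n(F)$. Each constant with error above $\epsilon$ fits with probability at most $e^{-\epsilon M}$.

So for $k\ge Ad$, about $k^CD(F)/\epsilon$ examples suffice at every depth $n\ge D(F)$. The number of parameters plays no role.

The new information is the converse. The generalization bound of [3] is governed by the prior probability of the training set. Applied to a training set containing both labels, eq. (4) says that if this probability is at least $2^{-s}$, then the data fit a circuit of size polynomial in $s$ and $k$.

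## Discussion

The proof shows where the razor acts. By eq. (8), at least half of the machines that compute a likely function, weighted by probability, squeeze one class onto a short list of states within their first few layers. Here "few" means polynomial in the cost and the width. They have to, because a long stretch of layers that preserves many states also shuffles them. After a shuffle, each pair of opposite labels must be guessed.

The irreversibility emphasized in [5] is what makes this possible. States that have merged cannot be shuffled apart, so the result of a short computation survives to any depth. Table I places our result among earlier ones.

Circuit complexity cannot be replaced by Kolmogorov complexity. The lexicographically first function of maximal circuit size has $K=O(\log d)$. By (4), its cost at polynomial width is exponential in $d$, at every depth.

Theorem 2 is an irreversible counterpart of the theorem that random reversible circuits are almost $N$-wise independent, due to Gowers [14] and sharpened in [15, 16]. We borrow from that work the idea of a small subcircuit that acts on one state among many. Those proofs rely on the invariance of the uniform distribution, which fails here. We use instead a calculation with two replicas. For Gaussian sign networks without biases, Das et al. proved approximate independence of the outputs on about $k^{1/4}$ inputs [17]. Inequality (5) allows exponentially many inputs and arbitrarily small error.

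Our law is polynomial rather than linear. It is informative only when the truth table is much longer than a power of $k$, and it says nothing about continuous activations or gradient descent. We conjecture that (3) holds with $\gamma=1$. This would follow from a version of (5) with $w$ polynomial in $k$ alone, as is known for reversible circuits [16].

| Paper | System | Method | Simplicity bias |
|---|---|---|---|
| Lefmann and Savický [9] | Random AND/OR trees | Analytical | Two-sided, in formula size |
| Valle-Pérez et al. [3], Mingard et al. [4] | Neural networks | Empirical | In Lempel-Ziv complexity |
| Buzaglo et al. [10] | Quantized neural networks | Analytical | One-sided, depends on depth |
| Fink [5] | Fully connected random tables | Analytical | Exact, in Hamming weight |
| This work | Chaotic logic and sign networks, $k\ge Ad$ | Analytical | Two-sided up to polynomials, in circuit complexity, uniform in depth |

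TABLE I: **Relations between probability and complexity in random networks.**

## Proof

We first verify (P1)–(P3). We then find a source of noise hidden in the layers, show that it mixes two replicas, and deduce eq. (5). Distances between laws are total variation distances. We write $o(1)$ for a quantity that can be made as small as we like by increasing $A_0$.

*Pairs.* If a pair has Hamming distance $\Delta$, its next distance $\Delta'$ is binomial with parameters $k$ and $g(\Delta/k)$. Since $g(u)\ge g(u_0)>u_0$ for a far pair, Hoeffding's inequality gives (P1).

By concavity, $g(u)\ge(1+2\epsilon)u$ on $[0,u_0]$ for some $\epsilon>0$. Choose $\lambda>0$ with $(1+2\epsilon)(1-e^{-\lambda})\ge(1+\epsilon)\lambda$. For $1\le\Delta<u_0k$,

$$\mathbb E\,e^{-\lambda\Delta'}\le e^{-kg(\Delta/k)(1-e^{-\lambda})}\le e^{-\epsilon\lambda}e^{-\lambda\Delta}.$$

The distance therefore stays in this range for $b$ layers with probability at most $e^{\lambda k-\epsilon\lambda b}$. This is at most $e^{-k}$ when $b$ is a large multiple of $k$. By optional stopping, the distance leaves the range at zero with probability at most $e^{-\lambda}$. Together with (P1), this gives (P2).

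For (P3), couple two distance chains monotonically. While both pairs are far, each layer multiplies the expected difference of their distances by at most $g'(u_0)<1$. The distances thus agree after $b-1$ layers, except with probability $kg'(u_0)^{b-1}+2be^{-ck}$. One more layer then gives the two pairs the same law.

*Hidden noise.* Fix $2\le N\le2^{k/A_0}$. We will write a block of $h$ consecutive layers as a map $B(\omega,\xi)$, where $\omega$ and $\xi$ are independent. We think of $\omega$ as the environment and $\xi$ as the noise. With $\xi'$ and $\xi''$ independent copies of $\xi$, we need two properties.

- **(N1)** The probability $\eta=\Pr\big(B(\omega,\xi)x\ne B(\omega,\xi')x\big)$ is the same for all $x$. It satisfies $\eta\le C/k^2$ and $h/\eta\le k^CN^{\gamma-1}$.
- **(N2)** Take a far tuple with between 2 and $N$ entries. Using $\xi'$ for the first entry, $\xi''$ for the second and $\xi$ for the rest changes the law of its image by at most $C\eta/k^2$.

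In words, the noise acts at rate $\eta$, but it rarely acts on two entries at once. Two chosen entries may therefore be given private copies of it.

*Noise in the neural machine.* Take $h=1$ and $a=1/(Nk^3)$. Write the weight vector of node $i$ as $(\omega_i+a\xi_i)/\sqrt{1+a^2}$, with $\omega_i$ and $\xi_i$ standard Gaussian.

Resampling $\xi_i$ changes the value of the node at a given state with probability $\pi^{-1}\arccos\big(1/(1+a^2)\big)$, which is of order $a$. So $\eta$ is of order $ka=1/(Nk^2)$. This gives (N1) with $\gamma=2$.

Call an entry $x$ *marginal* at node $i$ if $|\omega_i\cdot\hat x|\le a\sqrt{2k}$. With shared or private noise, all other entries take the value given by the sign of $\omega_i\cdot\hat x$, except with probability $2Ne^{-k}$. Given $\omega_i$, the values of the marginal entries have the same joint law in both cases, unless one of the first two entries is marginal together with another entry.

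For a far pair $x,y$, the Gaussians $\omega_i\cdot\hat x$ and $\omega_i\cdot\hat y$ have correlation in $[0,1-u_0]$. Their joint density is bounded, so both entries are marginal with probability at most $Ca^2k$. Summing over at most $2N$ pairs and over $k$ nodes, the law changes by at most

$$C\big(Nk^2a^2+Nke^{-k}\big)\le C\eta/k^2 .$$

This is (N2).

*Noise in the logic machine.* Let $h$ be the least integer with $(1-u_0)^h\le1/(Nk^2)$, so that $h\le C\log(Nk)$. Write $y_1$ and $y_2$ for the values on the first two wires of a node. Let $v_1$ be the first node in the first layer of the block. Say the block contains a *chain* if two conditions hold.

1. For $j=2,\dots,h$, exactly one wire of layer $j$ is attached to $v_{j-1}$, and it is the first wire of a node, which we call $v_j$.
2. For some $\xi\in\{0,1\}^h$, node $v_1$ computes $[y_2=\xi_1]$ and each later $v_j$ computes $y_1\wedge[y_2=\xi_j]$.

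The first condition has probability $(1-1/k)^{rk-1}\ge4^{-r}$ per layer. The second also has constant probability per layer. So a chain occurs with probability $q\ge c^h$.

The two tables allowed for each $v_j$ have equally many ones. Given a chain, $\xi$ is therefore uniform and independent of the wiring and the other tables. Let $\omega$ record whether there is a chain, and everything about the block except $\xi$. If there is no chain, $\xi$ is an independent uniform string that the block ignores.

Given a chain, no node outside it depends on $\xi$. Let $\alpha(x)\in\{0,1\}^h$ list the values on the second wires of $v_1,\dots,v_h$ when the block receives $x$. We call this the *signature* of $x$; it is determined by $\omega$. The only output coordinate that depends on $\xi$ is $v_h$, which equals $[\alpha(x)=\xi]$. Hence

$$\eta=2q\,2^{-h}(1-2^{-h}).$$

Since $2^{-h}\le(1-u_0)^h\le1/(Nk^2)$, this gives (N1) for some constant $\gamma$.

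Given a chain and its position, the nodes outside it form an ordinary machine of width $k-1$, whose first layer reads all $k$ inputs. As in (P1), a far pair keeps relative distance at least $u_0$ on these nodes throughout the block, except with probability $he^{-ck}$. The second wires of the chain are independent of these nodes and of each other. Each is uniform over the nodes outside the chain in the layer below. So a far pair shares a signature with probability at most

$$(1-u_0)^h+he^{-ck}\le2/(Nk^2).$$

Thus, except with probability $4/k^2$, neither of the first two entries shares its signature with another entry.

Fix such an $\omega$. Consider three events: the noise matches the first signature, it matches the second, and it matches one of the rest. Their probabilities are $p_1=p_2=2^{-h}$ and $p_3\le(N-2)2^{-h}$. They are mutually exclusive under shared noise and independent under private noise. Given the third event, the matched signature has the same law in both cases. The two laws therefore differ by at most

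$$2(p_1p_2+p_1p_3+p_2p_3)\le4N4^{-h}.$$

For the exceptional $\omega$, they differ by at most $4\cdot2^{-h}$. This is because the two images agree unless one of the first two signatures is matched in one of the two cases. Altogether the law changes by at most

$$q\,2^{-h}\big(4N2^{-h}+16/k^2\big)\le20\eta/k^2,$$

which is (N2).

*Two replicas.* From now on the two machines are treated alike. Consider the Markov chain

$$(x,y)\mapsto\big(B(\omega,\xi')x,\;B(\omega,\xi'')y\big)$$

on $V^2$, with fresh variables in each block. By (N1), one step differs from the ordinary motion of a pair by at most $\eta$, and an equal pair splits with probability $\eta$. By (N2), the difference is at most $C\eta/k^2$ when the pair is far. Note that $b\eta\le C/k=o(1)$.

Let $R=\lceil1/\eta\rceil$. From any start, the pair is unequal at some step up to $R$ with probability at least $1-1/e$. By (P1) and (P2), it is far $b$ steps after the first such time with probability at least $c-bhe^{-ck}-b\eta$. It then stays far until step $R+b$, except with probability

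$$R\big(he^{-ck}+C\eta/k^2\big)=o(1).$$

So from any start, the pair is far at step $R+b$ with probability at least $c/4$. By (P3), the laws started from two far pairs are within $e^{-ck}+2b\eta=o(1)$ after $b$ more steps.

Two copies of the chain, from any two starts, can therefore be coupled within $R+2b$ steps with probability bounded below by a positive constant. Repeating this $Ck$ times, there is a number of steps $L\le Ck/\eta$ such that

$$\text{the laws after $L$ steps, from any two starts, differ by at most }4^{-k}. \tag{9}$$

*Exchange.* We may assume that the exchanged entries are the first two. For a function $f$ on $V^N$, let $Tf(z)=\mathbb Ef(\Phi_1z)$, and let $\|f\|$ be the maximum of $|f|$. Call $f$ *odd* if it changes sign under the exchange and vanishes on every tuple with a repeated entry. Layers commute with the exchange and never separate equal entries, so $Tf$ is odd whenever $f$ is.

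Let $f$ be odd and let $z$ be a far tuple. Run $L$ blocks, once with shared noise and once with private noise for the first two entries. By (P1) and (N2), the two runs can be coupled so that they agree and stay far, except with probability

$$L\big(C\eta/k^2+hN^2e^{-ck}\big)=o(1).$$

In the private run, condition on the environments of all $L$ blocks. The final value of the first entry, that of the second, and the tuple of remaining values are then independent. Let $\mu_1$ and $\mu_2$ be the conditional laws of the first two. If $\mu_1$ were replaced by $\mu_2$, the mean of $f$ would vanish, because $f$ is odd. So the conditional mean of $f$ has magnitude at most $\|f\|\,\|\mu_1-\mu_2\|_1$.

Now average over environments. For $i,j\in\{1,2\}$, the quantity $\mathbb E\sum_x\mu_i(x)\mu_j(x)$ is the probability that the replica chain started from $(z_i,z_j)$ ends at an equal pair. By (9), these probabilities differ by at most $4^{-k}$. Hence $\mathbb E\|\mu_1-\mu_2\|_2^2\le2\cdot4^{-k}$, and the Cauchy-Schwarz inequality gives

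$$\mathbb E\|\mu_1-\mu_2\|_1\le\big(2^k\cdot2\cdot4^{-k}\big)^{1/2}=o(1).$$

We conclude that $|T^{Lh}f|\le\|f\|/4$ on far tuples. It also vanishes on tuples with a repeated entry. By (P2), after $b$ layers any tuple is of one of these two kinds, except with probability $N^2e^{-ck}\le1/4$. With $w=b+Lh$, it follows that

$$\|T^wf\|\le\|f\|/2$$

for every odd $f$. By (N1), $w\le Ckh/\eta\le k^CN^{\gamma-1}$.

Finally, $f(z)=\mathbf 1_E(z)-\mathbf 1_E(z')$ is odd and has $\|f\|\le1$, and $T^jf(z)$ is the difference of probabilities in eq. (5). Since $T$ never increases the norm, iterating the last inequality proves Theorem 2. ∎
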